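\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\golog}{\textsc{Golog}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\DU}{\widetilde{\mathbf{U}}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\HA}{\mathsf{F}_{\omega^\omega}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\rep}{^{\circlearrowleft}}
\newcommand{\pin}{\pi_{\mathrm{in}}}
\newcommand{\pout}{\pi_{\mathrm{out}}}

\title{The Decidability Frontier for Controlling\\ Cyclic Golog Programs against MTL Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
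\maketitle

\begin{abstract}
A controller for a timed Golog program may base its decisions on the exact times of all earlier events. For such controllers, synthesis against Metric Temporal Logic (MTL) over finite traces is undecidable in general. The usual remedies bound the controller's clocks, the duration of the execution, or the event rate of both controller and environment. We show that for finite-domain programs it suffices that \emph{one} of the two players is discrete, meaning that it has boundedly many options and chooses among them at boundedly many instants per time unit. The other player may act arbitrarily often and at arbitrary real times, and the formula is unrestricted. We also prove a converse for cyclic programs, which can be restarted whenever they can stop. If specifications may use rational constants and auxiliary fluents, then the control problem of every finite-domain cyclic program is elementary, $\HA$-complete, or undecidable, and the region graph tells which. The results hold with and without a termination requirement, in the setting of Hofmann and Schupp, where the controller cannot block environment actions.
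\end{abstract}

\section{Introduction}

A \golog{} program describes what a robot should do and leaves many details open. Hofmann and Schupp~\cite{HS22} proposed to state the timing requirements of the robot's platform in MTL and to synthesize a controller that fills in those details. Consider a robot whose camera reports detections at unpredictable times, and which must then decide whether and when to grasp. The right decision may depend on the exact times of many detections. Accordingly, a controller in~\cite{HS22} is an arbitrary function of the timed history.

This generality has a price. The procedure of~\cite{HS22} determinizes a region abstraction, which merges histories that the program's clocks cannot distinguish. It thus looks for a controller with \emph{fixed resources}, as in~\cite{BBC06}, and such controllers are strictly weaker. Without fixed resources, MTL synthesis is known to be undecidable~\cite{BBC06,BEG16}. Hence the decidability theorem of~\cite{HS22} cannot hold for all finite-domain programs if controllers are taken as defined there; Example~\ref{ex:kinds} gives a concrete case. The question behind it remains: \emph{for which programs can we decide whether any controller exists?}

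In this paper, we answer this question completely for finite-domain programs that run in a loop. Call a program \emph{sparse} if its actions occur at boundedly many instants per time unit. Call a player \emph{discrete} if it has boundedly many options and makes decisions at boundedly many instants per time unit. A controller that runs on a fixed cycle is discrete, even if it reads an exact log of arbitrarily many sensor events. So is an environment that selects among finitely many outcomes and positive durations of the robot's actions. We prove the following:
\begin{enumerate}
\item[(i)] Control against full MTL over finite traces is decidable as soon as one player is discrete. No bound is placed on the controller's clocks, memory, or precision.
\item[(ii)] For each fixed \emph{cyclic} program, the problem is elementary if the program is sparse, $\HA$-complete if it is not sparse but has a discrete player, and undecidable otherwise. The lower bounds use specifications with rational constants and auxiliary fluents.
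\item[(iii)] The three cases can be told apart in time polynomial in the region graph. The two decidable cases form the largest decidable class of programs that is closed under repetition.
\end{enumerate}
The upper bounds apply to all finite-domain programs. We do not classify the non-cyclic programs that they leave uncovered.

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:programs} and~\ref{sec:mtl} recall timed programs and MTL. Section~\ref{sec:control} defines the control problem and states the results, and Section~\ref{sec:approach} develops the argument. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Background and Related Work}\label{sec:related}

\golog{}~\cite{LRL97} is an agent programming language based on the situation calculus. Hofmann and Lakemeyer~\cite{HL21} translate finite-domain programs into timed automata~\cite{AD94} and apply fixed-resource synthesis. Hofmann and Schupp~\cite{HS22} add clocks to the language itself. Hofmann, Schupp, and Lakemeyer~\cite{HSL26} decide reachability and program realization for clocked theories without an adversary.

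Ouaknine and Worrell~\cite{OW07} showed that MTL is decidable over finite words, using one-clock alternating timed automata (ATAs) and Higman's lemma. The problem is complete for the hyper-Ackermannian class $\HA$~\cite{Sch16}. Our upper bound thus says that control with a discrete player is no harder than satisfiability.

Synthesis against timed specifications is decidable if the controller's clocks and constants are fixed~\cite{DM02,BBC06}. Otherwise it is undecidable for MTL~\cite{BBC06}, for its non-punctual fragment~\cite{DGRR09,BEG16}, and for one-clock automata over infinite words~\cite{LLPP26}. These reductions are free to design the arena. We reuse an idea from~\cite{BBC06,BEG16}, where one player simulates a machine and the other points at insertion errors. Our task is to carry it out inside \emph{every} program of the third kind.

For unrestricted controllers, decidability is known over bounded time~\cite{JORW11} and when the whole trace has bounded variability, in which case formulas can be determinized~\cite{MNP07,NP10}. Our sparse case is essentially the latter result, and we include it for completeness. The case of one discrete player is, to our knowledge, new. It admits no determinization with finitely many clocks (Example~\ref{ex:kinds}).

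Three further ideas have influenced the proofs. Ho, Ouaknine, and Worrell~\cite{HOW14} separate MTL formulas into bounded parts and an untimed remainder, and Lemma~\ref{lem:local} is a semantic relative of this. Jurdzi\'nski and Lazi\'c~\cite{JL11} use well-quasi-orders to prune runs of alternating automata on trees. Asarin et al.~\cite{ADDJ23} classify timed automata by information rate through cycles of the region graph.

\section{Timed Golog Programs}\label{sec:programs}

A program $\Delta=(\Sigma,\delta)$ consists of a basic action theory $\Sigma$ with clocks and a program expression $\delta$. The latter is built from actions and tests by sequence, choice, interleaving, and iteration. As in~\cite{HS22}, all programs have a finite domain and a fixed initial valuation of the fluents. There are then finitely many pairs of a fluent valuation and a remaining program, and we only need the automaton over these pairs.

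\begin{definition}[Plant]
The \emph{plant} of $\Delta$ has a finite set $Q$ of states, an initial state $q_0$, a set $F(q)$ of true fluents for each state, a finite set $C$ of clocks, and a finite set $A=A_C\mathbin{\dot\cup}A_E$ of controller and environment actions. A partial function assigns to $(q,a)$ a successor state, a set of clocks to reset, and a guard. A guard is a conjunction of constraints $c\bowtie n$ with $n\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.
\end{definition}

If an action does not determine the remaining program, we regard the pair of both as the action. A \emph{configuration} is a pair $(q,\nu)$ with $\nu\colon C\to\mathbb R_{\ge0}$, initially $(q_0,\vec 0)$. A \emph{step} $(d,a)$ lets $d\ge 0$ time units pass and then performs $a$, whose guard must hold. A \emph{trace} is a finite sequence of steps from the initial configuration. If it visits $q_1,\dots,q_n$ at times $t_1,\dots,t_n$, its \emph{fluent trace} is $(F(q_0),0)(F(q_1),t_1)\cdots(F(q_n),t_n)$. An \emph{instant} of a trace is a maximal block of steps with the same time stamp.

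We make stopping explicit. A configuration is \emph{final} iff it is entered by the action $\mi{halt}$, and final configurations have no steps.

\begin{definition}[Cyclic Program]
A program is \emph{cyclic} if it has an action $\mi{again}$ such that
(1)~$\mi{again}$ always leads to the initial configuration,
(2)~$\mi{again}$ and $\mi{halt}$ belong to the same player and are executable in the same configurations after the same delays, and
(3)~the guard of $\mi{again}$ contains a constraint $c=1$.
\end{definition}

\begin{example}\label{ex:robot}
Let $\delta=\mi{see}^*;\mi{off};(\mi{grasp}\mid\mi{skip});\mi{halt}$ with $A_C=\{\mi{grasp},\mi{skip}\}$ and one clock $c$ that is never reset. The camera reports detections ($\mi{see}$) while $c<1$ and turns $\mi{off}$ at $c=1$, and the program halts at $c=3$. In $\Delta_1$, the controller's actions have the guard $2\le c\le 3$. In $\Delta_2$, they have the guard $c=2$. The program $\Delta_3$ is like $\Delta_1$, but a second clock enforces a fixed positive distance between detections (after rescaling time).
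\end{example}

\section{Metric Temporal Logic}\label{sec:mtl}

MTL formulas are built from propositions by Boolean connectives and $\alpha\,\U_I\,\beta$, where $I$ is an interval with rational or infinite endpoints. Punctual intervals are allowed. We use the strict pointwise semantics over finite timed words: $\alpha\,\U_I\,\beta$ holds at position $i$ iff there is a $j>i$ such that $t_j-t_i\in I$, $\beta$ holds at $j$, and $\alpha$ holds strictly between $i$ and $j$. We write $\F_I\alpha=\top\,\U_I\,\alpha$, $\G_I\alpha=\neg\F_I\neg\alpha$, $\X_I\alpha=\bot\,\U_I\,\alpha$, and $\alpha\,\DU_I\,\beta=\neg(\neg\alpha\,\U_I\,\neg\beta)$. A trace satisfies a formula if its fluent trace does so at position $0$.

\subsection{Alternating Timed Automata}

We recall the ATA of~\cite{OW07}, since we need the meaning of its states. Fix a formula $\chi$ in negation normal form. Let $L$ be its set of temporal subformulas and let $h\ge1$ bound their nesting depth. Scale time so that all constants of $\chi$ and of the program are integers, bounded by $K\ge1$.

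\begin{definition}[Obligations and Types]
An \emph{obligation} is a pair $(\xi,v)$ with $\xi\in L$ and an age $v\in[0,K]\cup\{\infty\}$. Let $w=(\sigma_1,t_1)\cdots(\sigma_n,t_n)$, $n\ge0$, be a timed word whose times are measured from the present. Then $w\models(\alpha\,\U_I\,\beta,v)$ iff there is a $j$ such that $v+t_j\in I$, $\beta$ holds at $j$, and $\alpha$ holds at $1,\dots,j-1$. Here $\infty\in I$ means that $I$ is unbounded. The operator $\DU$ is treated dually. The \emph{type} of $w$ is the set of all obligations that $w$ satisfies.
\end{definition}

For a letter $\sigma$, let $\alpha[\sigma]$ result from $\alpha$ by replacing each outermost temporal subformula $\xi$ with $(\xi,0)$ and evaluating the remaining literals in $\sigma$. Let $v\oplus d$ be $v+d$ if this is at most $K$, and $\infty$ otherwise. On reading $\sigma$ after a delay $d$, an obligation $(\xi,v)$ expands as follows, where $v'=v\oplus d$:
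\begin{align*}
\xi=\alpha\,\U_I\,\beta:&\quad (v'\in I\wedge\beta[\sigma])\vee(\alpha[\sigma]\wedge(\xi,v')),\\
\xi=\alpha\,\DU_I\,\beta:&\quad (v'\notin I\vee\beta[\sigma])\wedge(\alpha[\sigma]\vee(\xi,v')).
\end{align*}
For finite sets of obligations, $G'$ is a \emph{$(d,\sigma)$-successor} of $G$ if $G'\subseteq(G\oplus d)\cup(L\times\{0\})$ and $G'$ satisfies the expansion of every member of $G$. A set is \emph{initial} if it is a subset of $L\times\{0\}$ that satisfies $\chi[F(q_0)]$. It is \emph{accepting} if the empty word satisfies it. For a trace $z$, let $\mathcal G(z)$ be the family of sets reachable from initial sets along $z$. The following facts are immediate from the expansions.

\begin{proposition}[cf.~\cite{OW07}]\label{prop:ata}
\leavevmode
\begin{enumerate}
\item A word that starts with $\sigma$ after delay $d$ and continues with $w$ satisfies $G$ iff $w$ satisfies some $(d,\sigma)$-successor of $G$. Hence $zw\models\chi$ iff $w$ satisfies some $G\in\mathcal G(z)$.
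\item If $H\subseteq G$, then every $(d,\sigma)$-successor of $G$ contains a $(d,\sigma)$-successor of $H$.
\end{enumerate}
\end{proposition}

\section{The Control Problem}\label{sec:control}

We use the controllers of~\cite{HS22}.

\begin{definition}[Controller]
A \emph{controller} assigns a set $\mi{CR}(z)$ of steps to each trace $z$ that it permits. The empty trace is permitted, and so is each extension of a permitted trace $z$ by a step in $\mi{CR}(z)$. We require that
(C1)~all steps in $\mi{CR}(z)$ are executable after $z$,
(C2)~$\mi{CR}(z)$ contains all executable steps with an action in $A_E$, and
(C3)~$\mi{CR}(z)$ is empty only if $z$ ends in a final configuration.
\end{definition}

\begin{definition}[Control Problem]
A \emph{specification} consists of a \emph{monitor}, which is a complete deterministic finite automaton over $A$, and an MTL formula $\phi$ over the fluents and the monitor's states. A controller is \emph{partially correct} if every permitted trace that ends in a final configuration satisfies $\phi$. It is \emph{totally correct} if it also permits no infinite execution. The \emph{control problem of $\Delta$} asks whether a correct controller exists for a given specification.
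\end{definition}

A monitor is a set of auxiliary fluents with their own successor state axioms. It has no clocks and does not influence the program. We fix one of the two notions of correctness. Every result below holds for both.

Intuitively, control is a turn-based game. A configuration belongs to the environment if it has a step with an action in $A_E$, and these steps are its \emph{moves}. Otherwise it belongs to the controller, and all its steps are moves. In a final configuration, the controller wins iff the trace satisfies $\phi$. It loses in a non-final configuration without moves. Infinite executions are won by the controller under partial correctness and by the environment under total correctness.

We call the player who wins infinite executions \emph{Safe}, and the other one \emph{Reach}. Let $\chi$ be the formula that Reach wants to hold at the end. It is $\neg\phi$ under partial correctness and $\phi$ under total correctness.

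Some configurations are won by the same player for every specification, and these should not affect the classification. A configuration is \emph{contested} if Reach wins from it when $\chi=\top$ and loses from it when $\chi=\bot$. A move is contested if it leads to a contested configuration.

\begin{lemma}\label{lem:game}
A correct controller exists iff the controller wins the game. If the initial configuration is not contested, the winner does not depend on the specification. Otherwise, restricting both players to contested moves does not change the winner. In the restricted game, every non-final configuration has a move, and Reach can always force a final configuration.
\end{lemma}

From now on, we consider the restricted game. A \emph{play} is a trace of moves all of whose configurations are contested. A \emph{choice point} is a configuration with at least two contested moves, and a \emph{decision} is a contested move from a choice point.

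\begin{definition}[Sparse Programs and Discrete Players]\label{def:kinds}
The program is \emph{sparse} if there is a $b$ such that every play has at most $b$ instants in each interval $[t,t+1)$. Otherwise it is \emph{dense}. A player is \emph{discrete} if there is a $b$ such that, in every play,
\begin{enumerate}
\item each configuration of this player has at most $b$ contested moves, and
\item at most $b$ instants in each interval $[t,t+1)$ contain a decision of this player.
\end{enumerate}
\end{definition}

We can now state our results.

\begin{theorem}\label{thm:upper}
The control problem is in $\HA$ for finite-domain programs with a discrete player, and it is elementary for sparse finite-domain programs. Both bounds hold with the program as part of the input.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\Delta$ be any fixed finite-domain program that is cyclic and dense. If one of the players is discrete, then the control problem of $\Delta$ is $\HA$-complete. Otherwise it is undecidable.
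\end{theorem}

Every program $\Delta$ has a cyclic \emph{repetition} $\Delta\rep$, given by $\delta';(\mi{again};\delta')^*;\mi{halt}$. Here $\delta'$ is $\delta$ with $\mi{halt}$ renamed to an action that also resets a fresh clock $c$. The actions $\mi{again}$ and $\mi{halt}$ belong to Reach and have the guard $c=1$, and $\mi{again}$ restores the initial fluents and resets all clocks.

\begin{corollary}\label{cor:max}
The finite-domain programs that are sparse or have a discrete player form the largest class of finite-domain programs that is closed under repetition and has a decidable control problem.
\end{corollary}

\begin{example}\label{ex:kinds}
Consider Example~\ref{ex:robot} under partial correctness. The control problem is undecidable for $\Delta_1\rep$, $\HA$-complete for $\Delta_2\rep$, and elementary for $\Delta_3\rep$.

The middle case is not covered by fixed-resource synthesis. For $\Delta_2$, the specification
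\[
\F\,\mi{grasp}\leftrightarrow\F(\mi{see}\wedge\F_{=1/2}\,\mi{see})
\]
has a controller, which simply inspects the history. No deterministic timed automaton achieves this. If it has $k$ clocks, then after $k+1$ early detections at generic times, one detection is remembered by no clock. The automaton cannot distinguish a further detection exactly $1/2$ after that one from a slightly later detection.
\end{example}

\section{Approach}\label{sec:approach}

We proceed in four steps:
(1)~we express sparseness and discreteness through cycles of the region graph,
(2)~we show that against a discrete opponent, Reach has to prepare for only boundedly many types of futures,
(3)~we turn this bound into a game over a well-quasi-order, and
(4)~we use the cycles from the first step to simulate machines.

\subsection{Regionalization}

Let $K_\Delta$ be the largest constant of the plant. Regions are those of~\cite{AD94} for $K_\Delta$, paired with a state. A move $(d,a)$ from $(q,\nu)$ is \emph{free} if $d>0$ and no clock in $\nu+d$ has an integer value $\le K_\Delta$. Its delay can then be varied slightly without changing any region. The move is \emph{short} if no clock in $\nu+e$ has an integer value $\le K_\Delta$ for any $0<e\le d$. In particular, positive short moves are free.

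The region reached by a short move depends only on the source region, the action, and the \emph{sign} of the delay, which is zero or positive. Short contested moves thus define a finite graph on the regions that occur in plays.

\begin{definition}[Burst Loop]
A \emph{burst loop} is a cycle of this graph with at least one positive move.
\end{definition}

\begin{lemma}\label{lem:regions}
Being contested and being a choice point depend only on the region. Moreover:
\begin{enumerate}
\item The program is dense iff it has a burst loop.
\item A player is discrete iff it makes no free move in any play and no burst loop passes through one of its choice points.
\item Every burst loop passes through a choice point of Reach.
\end{enumerate}
These conditions can be checked in time polynomial in the region graph. When the bounds $b$ of Definition~\ref{def:kinds} exist, they can be chosen polynomial in $|A|$, $|C|$, $K_\Delta$, and the number of regions.
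\end{lemma}

In particular, the program is sparse if Reach is discrete. The main case of Theorem~\ref{thm:upper} is therefore the one where Safe is discrete.

\subsection{Bounding the Number of Futures}

It is tempting to let Reach guess a run of the ATA during the game. This fails, because the right way to resolve a disjunction may depend on later moves of Safe. Keeping all of $\mathcal G(z)$ is correct, but this family has unboundedly many members that share clock values, so it is not a word over a finite alphabet. We show that a bounded number of members suffices, provided that Reach may keep replacing them.

The first ingredient is that the distant future enters a type only through finitely many bits.

\begin{lemma}[Locality]\label{lem:local}
Timed words that coincide up to and including time $hK$ have at most $2^{h|L|}$ different types.
\end{lemma}

A discrete player may still make arbitrarily many decisions within one instant. The second ingredient lets Reach avoid this. Call two traces \emph{interchangeable} if they end in the same configuration and the same continuations make them satisfy $\chi$.

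\begin{lemma}\label{lem:instant}
The extensions of a trace by steps of delay $0$ fall into at most $M=|Q|\cdot2^{|C|}\cdot4^{|L|2^{|L|}}$ classes of interchangeable traces.
\end{lemma}

\begin{lemma}\label{lem:few}
Let Safe be discrete with bound $b\ge1$, and let $N=b^{\,bM(hK+1)+1}\cdot 2^{h|L|}$. If Reach wins after a play, then it has a finite winning strategy tree in which, for every node, the continuations from that node to the leaves have at most $N$ types.
\end{lemma}

Note that $N$ does not depend on how many actions Reach performs per time unit.

\subsection{Decidability}

\begin{definition}[List Game]
A state of the \emph{list game} of width $N$ consists of a contested configuration and a list of at most $N$ finite sets of obligations. In each turn, the owner of the configuration selects a contested move $(d,a)$, leading to some plant state $q'$. Reach then selects a new list of at most $N$ sets, each of which is a $(d,F(q'))$-successor of some set in the old list. Reach wins if a final configuration is reached with an accepting set in the list.
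\end{definition}

If the program is sparse, we take $N=2^{|L|(b(K+1)+2)}$. Otherwise we take $N$ from Lemma~\ref{lem:few}.

\begin{lemma}\label{lem:list}
Suppose that the program is sparse or Safe is discrete. Then Reach wins after a play $z$ iff it wins the list game from the last configuration of $z$ with some list of at most $N$ members of $\mathcal G(z)$.
\end{lemma}

As the list is bounded, we can tag each obligation with the index of its set. A state then becomes a word over a finite alphabet by the region encoding of~\cite{OW07}. Fewer obligations are better for Reach, so Higman's lemma yields a terminating search. The following known result bounds its cost and completes Theorem~\ref{thm:upper}.

\begin{proposition}[\cite{SS11,Sch16}]\label{prop:length}
Consider sequences of words over $p$ letters in which the $i$-th word has length at most $n+i$ and no word is a scattered subword of a later one. They have a maximal length $\Lambda(p,n)$. A problem is in $\HA$ if it can be solved in time elementary in $\Lambda(p,n)$, $p$, and $n$, where $p$ and $n$ are elementary in the input size.
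\end{proposition}

\subsection{Lower Bounds}\label{sec:lower}

Let $\Delta$ be cyclic. Let $\gamma$ be a burst loop of length $g$, rotated so that its first move is positive. We call the owner of this move the \emph{writer} and the other player the \emph{checker}. We first embed $\gamma$ into a periodic schedule.

\begin{lemma}\label{lem:round}
There are sequences of moves $\pin,\pout$ with fixed rational time stamps, and rationals $t_0\ge0$, $0<\eta<1$, and $P$, with the following property. Let $0<\varepsilon<\eta/(4g+16)$ and $J=(t_0+\varepsilon,t_0+2\varepsilon)$. Let a \emph{round} consist of
\begin{enumerate}
\item $\pin$, which ends at time $t_0$,
\item a \emph{burst} of $k\ge1$ repetitions of $\gamma$, where the first move of each repetition (its \emph{point}) occurs at a time in $J$, and every other move has delay $0$ or a delay in $(0,\varepsilon)$ according to its sign, and
\item $\pout$, whose first move is at time $t_0+\eta/2$ and whose last move is at time $P$.
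\end{enumerate}
Then every round is a play, and its only $\mi{again}$ is its last move. Its burst follows the regions of $\gamma$ and ends before $t_0+\eta/4$.
\end{lemma}

Every play that ends in a final configuration consists of some complete rounds, a prefix of a further round, a first move that does not continue that round, and an arbitrary remainder. We call this move the \emph{fault}. If the specification makes the owner of the fault lose, both players must follow the schedule. When Safe is discrete, Reach is the writer and can place its points freely. It can then encode computations of a channel machine with insertion errors, which gives $\HA$-hardness.

Now suppose that neither player is discrete. We claim that $\gamma$ can be chosen so that one of the following holds:
\begin{enumerate}
\item[(A)] $\gamma$ passes through a choice point of the checker, or
\item[(B)] the checker makes a free move in some play.
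\end{enumerate}
Indeed, if (B) fails, then by Lemma~\ref{lem:regions} some burst loop passes through a choice point of the checker. Its positive moves are free, so they belong to the writer, and we take this loop for $\gamma$. We use case (A) whenever it applies. By Lemma~\ref{lem:regions}(3), it always does if the checker is Reach.

In case (B), we extend $\pout$ by a second pass through the program and increase $P$ accordingly. This pass is a fixed play with rational times that contains a free move of the checker, the \emph{probe}, and whose only $\mi{again}$ is its last move. Let the probe be scheduled at time $t_1$ of the round, and put $\theta=t_1-t_0-\varepsilon$, so that $J+\theta=(t_1,t_1+\varepsilon)$. We fix a rational $\varepsilon$, in case (B) so small that the probe is also a contested move at all these times.

We simulate a deterministic two-counter machine, started with zero counters. Round $n$ begins at time $nP$ and represents counter $n\bmod 2$, where $k$ points stand for the value $k-1$. The monitor stores the machine's current instruction, and it learns from the number of steps in a round whether $k=1$.

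At the start of round $n\ge2$, the monitor executes the current instruction if it concerns counter $n\bmod2$. It announces $\ell=0$ for an increment, $\ell=2$ for a decrement, and $\ell=1$ if the counter is to keep its value. The \emph{sources} for round $n$ are the points of round $n-2$ except for the first $\ell$. The \emph{required times} of round $n$ lie exactly $2P$ after its sources. Rounds $0$ and $1$ have none. A point is \emph{illegal} if it is neither the first point of its round nor at a required time.

\begin{definition}[Referee]\label{def:referee}
Given a play that ends in a final configuration, go through $n=0,1,\dots$ and apply the first rule that fits.
\begin{enumerate}
\item[(R1)] If the machine has halted at the start of round $n$, Reach wins.
\item[(R2)] If round $n$ contains the fault, its owner loses. As an exception, the writer loses if the fault is the checker's and
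\begin{enumerate}
\item[(a)] it occurs in a repetition of the burst whose point is illegal, or
\item[(b)] it occurs in place of the probe, and some non-first point but no required time of the round lies exactly $\theta$ before a position that the monitor marks as a probe.
\end{enumerate}
\item[(R3)] If some required time of round $n$ carries no non-first point, the writer loses. As an exception, the checker loses if one of its moves in the last repetition of the burst \emph{crosses} a required time $r$, i.e., leads from a time $<r$ to a time $\ge r$.
\end{enumerate}
\end{definition}

Intuitively, (R3) prevents points from getting lost. Future MTL cannot forbid additional points directly, so (R2) lets the checker expose one by leaving the schedule.

\begin{lemma}\label{lem:referee}
One can compute a monitor and an MTL formula $\chi$ such that a play ending in a final configuration satisfies $\chi$ iff the referee declares Reach the winner.
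\end{lemma}

\begin{lemma}\label{lem:halts}
For this specification, Reach wins iff the machine halts.
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

We have determined for which finite-domain cyclic \golog{} programs one can decide the existence of an unrestricted controller for finite-trace MTL specifications with auxiliary fluents. Undecidability requires arbitrarily dense events and two players neither of which is discrete, and these ingredients always suffice. For a robot developer, this means that fixing the control cycle is enough for decidability. No assumption on the rate of sensor events is needed, and the controller may use all of their time stamps.

Two questions remain open. One is the classification of non-cyclic programs, where bursts may be transient or may drift so that they cannot be aligned. The other is the frontier for controllers that can preempt environment actions by acting earlier.

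\section*{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Removing steps from a controller preserves correctness as long as (C2) and (C3) still hold. We may therefore assume that it permits exactly the environment's steps if there are any, and otherwise one step unless the configuration is final. Such controllers are the strategies that avoid non-final dead ends, and correctness means winning. The game is a reachability game and hence determined.

A configuration that is not contested is won by Reach even for $\bot$, or by Safe even for $\top$. So it has the same winner for all specifications and histories. If a move from a contested configuration leads to such a configuration, the mover loses there, since otherwise the source would not be contested. These moves can thus be deleted.

In a contested non-final configuration, Reach's winning move for $\top$ or Safe's winning move for $\bot$ is contested, depending on the owner. Non-final dead ends are not contested. Hence Reach's winning strategy for $\top$ forces a final configuration in the restricted game.
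\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regions}]
Region equivalence is a time-abstract bisimulation that preserves owners. The contested configurations are therefore a union of regions, obtained by two attractor computations. Whether a configuration has a free contested move also depends only on its region. If it has one, it has infinitely many. If it has none, each contested move $(d,a)$ is determined by $a$ and the region of $\nu+d$, because the larger of two delays leading to the same region would be free. The number of contested moves then depends only on the region and is at most $|A|(1+|C|(K_\Delta+1))$.

Mark either all moves, or the decisions of one player. A burst loop with a marked move can be iterated arbitrarily often within one time unit, which gives arbitrarily many instants with a marked move.

Conversely, suppose that no burst loop contains a marked move, and let $\rho$ be the number of regions. Consider the moves of a play with time stamps in $[t,t+1)$. Within this interval, each clock reaches an integer by the passage of time at most once, since after a reset it stays below $1$. So all these moves are short, except possibly the first one and at most $|C|$ others. The exceptions split the rest into at most $|C|+1$ runs of short moves.

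No run has marked moves at $\rho+1$ different times. Otherwise two of them would end in the same region, and the moves after the first, up to and including the second, would form a burst loop with a marked move. Thus at most $(|C|+1)(\rho+1)$ instants of the interval contain a marked move. This proves (1), (2), and the bounds. The conditions are checked by computing strongly connected components.

For (3), suppose that a burst loop has no choice point of Reach. Then Safe can follow it forever in the restricted game, which contradicts Lemma~\ref{lem:game}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For $1\le j\le h$ and $\xi\in L$, record whether the suffix of positions later than time $jK$ satisfies $(\xi,\infty)$. Let $w$ and $w'$ coincide up to time $hK$ and agree on these $h|L|$ bits. We show by induction on $i\le h$ that subformulas of depth at most $i$ have the same truth value in $w$ and $w'$ at all positions up to time $(h-i)K$, and that $w$ and $w'$ agree on all obligations of depth at most $i$.

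Literals and Boolean connectives are clear. Let $\xi=\alpha\,\U_I\,\beta$ have depth $i$, and put $T=(h-i+1)K$. By induction, $\alpha$ and $\beta$ agree at all positions up to time $T$. Consider a position at time at most $(h-i)K$. Every position later than $T$ is more than $K$ away from it, so their distance lies in $I$ iff $I$ is unbounded. Hence $\xi$ holds at the position iff
\begin{itemize}
\item it has a witness up to time $T$, or
\item $\alpha$ holds at all subsequent positions up to time $T$, and the suffix after $T$ satisfies $(\xi,\infty)$.
\end{itemize}
Both conditions agree in $w$ and $w'$. The same case distinction applies to an obligation $(\xi,v)$, whose reference time $-v$ is at most $(h-i)K$. The case of $\DU$ follows by negation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:instant}]
Let $u$ be a word of duration $0$ that is followed by a word $w$. For $\xi=\alpha\,\U_I\,\beta$, we have $uw\models(\xi,v)$ iff
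\begin{itemize}
\item $v\in I$ and $u$ has a $\beta$-position preceded only by $\alpha$-positions, or
\item $\alpha$ holds throughout $u$ and $w\models(\xi,v)$.
\end{itemize}
So $u$ contributes two bits for $\xi$, and dually for $\DU$. By induction on subformulas, all truth values inside $u$ are determined by $u$ and the set $\{\xi\in L\mid w\models(\xi,0)\}$. Thus $u$ induces a function from subsets of $L$ to $2|L|$ bits, and there are $4^{|L|2^{|L|}}$ such functions.

If $u$ and $u'$ induce the same function, then $uw$ and $u'w$ have the same type for every $w$. By Proposition~\ref{prop:ata}, $zuw\models\chi$ iff $zu'w\models\chi$. Finally, given $z$, the configuration after $zu$ is determined by its state and the set of clocks reset in $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Let the rank of a play be the least number of moves within which Reach can force a win. As Safe has finitely many moves in each configuration, K\H{o}nig's lemma shows that winning plays have finite rank. Take a strategy of Reach under which the rank decreases with every move. Its tree is finite, and it branches only at choice points of Safe, with degree at most $b$.

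Interchangeable plays have equal rank. By Lemma~\ref{lem:instant}, each instant on a branch therefore has at most $M$ moves. So a branch has at most $bM$ decisions of Safe in each interval $[t,t+1)$.

Fix a node, and follow any branch from it until the branch ends or makes its first move more than $hK$ time units later. This path contains at most $bM(hK+1)+1$ decisions of Safe, and it is determined by them. No such path is a proper prefix of another. Hence there are at most $b^{\,bM(hK+1)+1}$ such paths, and the continuations from the node have at most this many prefixes up to time $hK$. Lemma~\ref{lem:local} gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
In the list game, every set in the list after a play $z'$ belongs to $\mathcal G(z')$. If such a set is accepting, then $z'\models\chi$ by Proposition~\ref{prop:ata}. So a winning strategy in the list game also wins the original game.

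Conversely, let Reach win after $z$. If the program is sparse, the ages occurring in $\mathcal G(z')$ for a play $z'$ are $\infty$, the age of position $0$, and the ages of at most $b(K+1)$ instants. Hence $|\mathcal G(z')|\le N$, and Reach can keep all of $\mathcal G(z')$ in its list.

Otherwise Reach follows the tree of Lemma~\ref{lem:few}. It maintains the invariant that \emph{every continuation from the current node to a leaf satisfies some set in the list}.

At the root, Reach picks one continuation of each type, and for each of them a set in $\mathcal G(z)$ that it satisfies. After a move, Reach again picks one continuation $w$ of each type from the new node. The move followed by $w$ satisfies some set $G$ of the old list. By Proposition~\ref{prop:ata}, $w$ satisfies a successor of $G$, and Reach puts this successor into the new list. All continuations of the same type as $w$ satisfy it as well. So the invariant is preserved with at most $N$ sets. At a leaf, the continuation is empty, and the list contains an accepting set.
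\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The plant has elementary size. We compute the contested regions and $b$ by Lemma~\ref{lem:regions}, and we may assume that the initial configuration is contested. We then take the product with the monitor, which does not change the plays. We also scale time to make all constants integers, which only shortens the time unit, so $b$ remains valid. By Lemma~\ref{lem:regions}(3), the program is sparse or Safe is discrete. By Lemma~\ref{lem:list}, it remains to solve the list game from the finitely many initial lists. The width $N$ is elementary.

View a state as a set of labeled values. A clock $c$ has the label $c$, and its value is replaced with $\infty$ if it exceeds $K$. An obligation $(\xi,v)$ in the $i$-th set has the label $(i,\xi)$ and the value $v$. The \emph{code} of the state starts with a letter from a separate alphabet. This letter records the plant state, the length of the list, and all labeled values that are integers or $\infty$. It is followed by one letter for each nonzero fractional part, in increasing order, which lists the labels and integer parts of the values with that fractional part.

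The alphabet has elementary size. As in~\cite{OW07}, equality of codes is a time-abstract bisimulation, because guards, expansions, and contestedness depend only on integer parts and on the order of fractional parts. Each code has finitely many successors, which are computable in elementary time. A turn lengthens the code by at most one letter, since all new values are $0$.

If the program is sparse, each letter after the first stems from position $0$ or from an instant in the last $K$ time units. Reachable codes thus have length at most $b(K+1)+2$, and we obtain a finite reachability game of elementary size.

In general, let the rank of a code be the least number of turns within which Reach can force a win. By finite branching, Reach wins iff the rank is finite. Suppose that a code $y$ is a scattered subword of a code $y'$. Their first letters agree, and each clock occurs exactly once in both. So $y$ arises from $y'$ by deleting obligations. By Proposition~\ref{prop:ata}(2), and since subsets of accepting sets are accepting, Reach can imitate from $y$ any strategy from $y'$. Hence the rank of $y$ is at most that of $y'$.

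Now unfold the game on codes into a tree. Stop at a code as soon as an earlier code on its branch is a subword of it, and declare this leaf lost for Reach. A win in the truncated tree is a win in the list game. Conversely, a rank-decreasing strategy never meets a truncated leaf, since that leaf would have at least the rank of its ancestor. Apart from its last code, each branch is a sequence as in Proposition~\ref{prop:length}. So the tree is finite and can be evaluated within $\HA$.

The procedure also yields the controller's decisions. If the controller is Reach, it follows the strategy just found. If it is Safe, it considers one move for each of the finitely many ways to place the next time stamp relative to the history. It picks one after which Reach does not win, which Lemma~\ref{lem:list} lets it test.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Paths of the region graph can be realized with rational delays from any rational configuration. Let $\pin$ be a play with rational times that ends in the first region of $\gamma$, at time $t_0$. We may assume that it contains no $\mi{again}$, by deleting everything up to the last one. The loop $\gamma$ contains no $\mi{again}$ either: after a positive short move, no clock has the value $1$, and further short moves do not change this.

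Choose a rational $0<\eta<1$ such that after $\pin$, no clock reaches an integer by a delay in $(0,\eta]$. Then all moves up to time $t_0+\eta$ are short. So any number of repetitions of $\gamma$ within this time, with any delays of the right signs, follows the regions of $\gamma$. A burst ends before $t_0+(g+1)\varepsilon<t_0+\eta/4$.

Let $\pout$ begin with one more repetition of $\gamma$ at fixed rational times in $[t_0+\eta/2,t_0+\eta)$, starting at $t_0+\eta/2$. The configuration after it does not depend on the burst, because each clock is either reset in this repetition or not reset in $\gamma$ at all. By Lemma~\ref{lem:game}, there are contested moves from there that end with $\mi{halt}$. We replace $\mi{halt}$ with $\mi{again}$, which is a contested move because the initial configuration is contested. We then cut the sequence at its first $\mi{again}$ and choose rational times.

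The same argument extends any play with a free move to the second pass needed in case (B). Note that $\mi{halt}$ and $\mi{again}$ are never free.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:referee}]
Besides the machine's instruction and $\ell$, the monitor provides the following propositions by counting actions.
\begin{itemize}
\item It records the last action.
\item It marks position $0$ and each $\mi{again}$ that ends a round with $\mi{start}$. In case (B), this is every second $\mi{again}$.
\item After $\pin$, it numbers the positions cyclically by $1,\dots,g$. It marks number $1$ with $\mi{pt}$, and the first two such positions of a round with $\mi{first}$ and $\mi{second}$.
\item In case (B), it marks with $\mi{probe}$ the position at the appropriate number of steps after the first $\mi{again}$ of a round.
\end{itemize}
Let $\mi{fit}$ say that the next move has the action that $\gamma$ prescribes after the current number, and has delay $0$ or a delay in $(0,\varepsilon)$ according to its sign. Let $\mi{dist}_i$ say that the first position, from the current one on, at which $\mi{fit}$ fails is exactly $i$ steps ahead. Both are Boolean combinations of nested $\X_I$ formulas.

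\emph{Locating the fault.} Assume that all earlier rounds are complete, and evaluate at the start of round $n$. Nested $\X_{=d}$ formulas compare the trace with $\pin$ move by move. At the end of $\pin$, the operator $\X_{(\varepsilon,2\varepsilon)}$ checks the first point. If this check succeeds, then $\mi{fit}\,\U_{\ge2\varepsilon}\,\mi{pt}$ holds there iff fitting moves lead to a point outside $J$, which is a fault of the writer.

Otherwise, let $y$ be the first subsequent position at which $\mi{fit}$ fails. It lies before time $t_0+\eta/4$ of the round, and it is addressed by $\mi{fit}\,\U\,(\neg\mi{fit}\wedge\cdots)$. If its number is $j<g$, the next move is the fault and belongs to the owner of move $j+1$ of $\gamma$. If its number is $g$, the next move is the writer's and must begin $\pout$. This move has the right time iff $\X_{\ge\eta/4}\top$ holds at $y$ and $\F_{=\eta/2}\top\wedge\neg\F_{[\eta/4,\eta/2)}\top$ holds at the end of $\pin$. Its action and the rest of $\pout$ are checked by nested $\X_I$ formulas at $y$. We can thus express whether round $n$ contains the fault, in which part it lies, and who owns it.

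\emph{Comparing rounds.} For $n\ge2$, evaluate at the start of round $n-2$. Two applications of $\neg\mi{start}\,\U\,(\mi{start}\wedge\cdots)$ lead to the start of round $n$ and give access to $\ell$. We quantify over the sources with $\F_J$ and $\G_J$, using $\mi{pt}$, $\mi{first}$, and $\mi{second}$. For $n<2$, there are no sources. Below, $j$ ranges over the numbers of the checker's moves in $\gamma$, so $j\ge2$.

For (R2a), let $\beta=\mi{pt}\wedge\bigvee_j\mi{dist}_{j-2}$. If the fault is the checker's and lies in the burst, then the point of its repetition is the first $\beta$-position after $\pin$. That it is not the first point is expressed by $\neg\beta\,\U\,(\beta\wedge\neg\mi{first})$ at the end of $\pin$. It is at a required time iff some source satisfies
\[
\F_{=2P}\,\beta\wedge\neg\F_{(2P-\varepsilon,2P)}\,\beta .
\]
Indeed, seen from a source, the interval $(2P-\varepsilon,2P)$ starts after $\pin$ and contains all points of round $n$ before the corresponding required time.

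Condition (R2b) says that some non-first point satisfies $\F_{=\theta}\,\mi{probe}$ and no source satisfies $\F_{=2P+\theta}\,\mi{probe}$.

For (R3), round $n$ is complete. A source's required time carries a non-first point iff the source satisfies $\F_{=2P}(\mi{pt}\wedge\neg\mi{first})$. Move $j$ of the last repetition crosses this time iff the source satisfies
\[
\F_{(2P-\varepsilon,2P)}\,\mi{dist}_{g-j+1}\wedge\F_{[2P,2P+\eta/4)}\,\mi{dist}_{g-j}.
\]
This is because the two intervals together contain exactly the positions of the burst, and each $\mi{dist}_i$ with $i<g$ holds at exactly one of them.

\emph{Assembling the formula.} We obtain formulas $\mi{cont}$ (no rule applies to round $n$) and $\mi{win}$ (the first applicable rule favors Reach). They are the same for all $n\ge2$. We also obtain versions for rounds $0$ and $1$, evaluated at position $0$. Put
\[
\chi=\mi{win}_0\vee\bigl(\mi{cont}_0\wedge(\mi{win}_1\vee(\mi{cont}_1\wedge\chi'))\bigr),
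\]
where $\chi'=\mi{win}\vee\bigl(\mi{cont}\wedge((\mi{start}\to\mi{cont})\,\U\,(\mi{start}\wedge\mi{win}))\bigr)$. Some rule applies at the latest in the round of the fault. Up to that round, the formulas have their intended meaning, so $\chi$ returns the referee's verdict.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halts}]
We give an \emph{honest} strategy for each role.

The honest writer commits no fault. It places the first point in $J$ before all required times, which is possible because $J$ is open. It places the further points at the required times, in order, and then starts $\pout$. It keeps its other positive delays so small that they cross no required time. If the checker crosses a required time, the writer finishes the current repetition and starts $\pout$. This writer produces no illegal point, so neither exception of (R2) applies. If it misses a required time, the exception of (R3) applies. So it never loses by (R2) or (R3).

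The honest checker follows the schedule and crosses no required time, unless an illegal point appears. In case (A), it then commits a fault at its choice point in the same repetition. If the scheduled move there has delay $0$, any other contested move is a fault. If the scheduled move is positive, the checker uses the delay $\varepsilon$, which is still short. Then (R2a) applies.

In case (B), the checker instead performs the probe exactly $\theta$ after an illegal point. This time lies in $(t_1,t_1+\varepsilon)$, so the move is contested and is a fault. Any two $\mi{probe}$ positions are at least one time unit apart, because any two $\mi{again}$ moves are. Hence (R2b) applies however the play continues. In both cases, a writer who commits the fault earlier loses anyway. So the honest checker never loses by (R2) or (R3).

Let one player be honest, and consider a complete round to which no rule applies. It has no illegal point, and every required time carries a non-first point. It therefore has one point if $n<2$, and $k+1-\ell$ points if round $n-2$ had $k$. So the simulation is exact as long as no rule applies.

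If the machine halts, Reach plays honestly. No burst can then go on forever before a fault. If Reach is the writer, this is clear. If it is the checker, we are in case (A), and there are only finitely many required times. So after finitely many moves, either Safe has lost by (R2) or (R3), or (R1) applies. Reach then forces a final configuration by Lemma~\ref{lem:game} and wins.

If the machine does not halt, Safe plays honestly, and makes arbitrary contested moves once a verdict is fixed. The verdict is never due to (R1). So every execution is infinite or ends with a verdict for Safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $\phi=\neg\chi$ under partial correctness and $\phi=\chi$ under total correctness. Since $\HA$ is closed under complement, it suffices to consider whether Reach wins. If neither player is discrete, this is undecidable by Lemmas~\ref{lem:referee} and~\ref{lem:halts}, as halting is undecidable for two-counter machines~\cite{Min67}.

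Otherwise, Theorem~\ref{thm:upper} gives the upper bound. Since $\Delta$ is dense, the discrete player is Safe. So all positive moves of a burst loop belong to Reach. In each round of Lemma~\ref{lem:round}, Reach can therefore place its non-first points on any finite subset of $J$.

We reduce from the following problem. A finite automaton has one FIFO channel over letters $1,\dots,m$, and each transition writes or reads a letter. Arbitrary letters may be inserted anywhere into the channel, initially and after each transition. Can the automaton reach its final state with an empty channel? Reversing time and the channel contents turns this into control-state reachability for lossy channel systems (cf.~\cite{OW07}), which is $\HA$-hard~\cite{CS08,Sch16}.

A configuration is encoded by a block of $m+2$ rounds. The number of points in the first round, modulo the number of transitions, selects the next transition. The monitor reads it off the length of the round and tracks the control state. The non-first points of the second round are the \emph{cells} of the channel. A cell carries the letter $i$ if it satisfies $\F_{=iP}\,\mi{pt}$, and we require that each cell carries exactly one letter. A \emph{copy} of a cell is a cell with the same letter exactly $(m+2)P$ later. We require the following:
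\begin{itemize}
\item If the transition reads $i$, then there is a first cell, it carries $i$, and every other cell has a copy.
\item If the transition writes $i$, then the next block has a cell carrying $i$, and every cell has a copy that is followed within time $\varepsilon$ by a cell carrying $i$.
\end{itemize}
These conditions are expressed with $\F_J$, $\G_J$, $\F_{(0,\varepsilon)}$, and punctual operators. They imply that the next channel content contains the exact result of the transition as a subword. Conversely, every such content can be encoded, because $J$ is open and dense.

Let $\chi$ say that the fault is Safe's, or that the rounds before the fault begin with the encoding of a successful computation. The fault is located as in the proof of Lemma~\ref{lem:referee}. If a successful computation exists, Reach writes it until it is finished or Safe commits the fault, and then forces a final configuration. If none exists, Safe wins by never committing the fault.
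\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
We show that $\Delta$ and $\Delta\rep$ are of the same kind. If the initial configuration of $\Delta$ is not contested, neither is that of $\Delta\rep$, and both programs are sparse.

Otherwise, a configuration inside the loop body is contested in $\Delta\rep$ iff it is contested in $\Delta$. For $\chi=\top$, Reach can halt after the current pass. For $\chi=\bot$, Safe can reuse its winning strategy in every later pass. The plays of $\Delta\rep$ are therefore sequences of plays of $\Delta$, separated by pauses of one time unit, each of which ends with a binary decision of Reach. This affects neither sparseness nor the discreteness of a player.

So the class is closed under repetition, and it is decidable by Theorem~\ref{thm:upper}. Any class that is closed under repetition and contains a program $\Delta$ outside of it also contains $\Delta\rep$, whose control problem is undecidable by Theorem~\ref{thm:lower}.
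\end{proof}

\end{document}
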